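# Truthful-in-Expectation Mechanisms for Lot-sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lot-sizing with supplier selection has a fully polynomial time approximation scheme, but its input includes costs and capacities that only the suppliers know. We ask whether near-optimal plans can still be computed when the suppliers may misreport these data. The answer depends on a public bound $\kappa$ on the ratio between any two fixed costs of the same supplier. We give a mechanism that is truthful in expectation for every supplier that is not indispensable. Its expected cost is within a factor $1+\epsilon$ of the optimum, and its expected running time is polynomial in the input size, $1/\epsilon$ and $\kappa$. With probability at most $\epsilon$ it places orders of size zero. Unless NP = RP, these orders cannot be avoided, truthfulness in expectation cannot be replaced by universal truthfulness, and $\kappa$ cannot be replaced by $\log\kappa$ in the running time.

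## 1 Introduction

Lot-sizing algorithms, starting with that of Wagner and Whitin (1958), take the costs as given. This is reasonable for a firm's own production and storage. It is less reasonable for outside suppliers, who quote their own costs and have a stake in the resulting plan.

We study this issue in the lot-sizing problem with supplier selection (LSSS) of Klabjan (2008). For periods $T=\{1,\dots,t\}$ and suppliers $N=\{1,\dots,n\}$, the problem is

$$Z^*=\min\ \sum_{i\in T}(h_is_i+p_ix_i+fp_iy_i)+\sum_{j\in N}\sum_{i\in T}(c_{ji}w_{ji}+fs_{ji}z_{ji})$$

$$\begin{aligned}
&s_{i-1}+x_i=d_i+s_i,\qquad x_i=\sum_{j\in N}w_{ji} && i\in T &&(1)\\
&x_i\le C_iy_i,\qquad w_{ji}\le K_{ji}z_{ji} && i\in T,\ j\in N\\
&s_0=s_t=0,\qquad s,x,w\ge0,\qquad y,z\text{ binary.}
\end{aligned}$$

In period $i$ the buyer faces demand $d_i$, buys $w_{ji}$ units from supplier $j$, produces $x_i$ units and keeps $s_i$ in stock. The variables $y_i$ and $z_{ji}$ record a production set-up and an order. Costs are nonnegative rationals, and demands and capacities are nonnegative integers. An infinite capacity is replaced by the total demand $D$. We call a feasible solution a *plan*. A plan may contain an *empty order*, with $z_{ji}=1$ and $w_{ji}=0$. The supplier then carries out its set-up and bears the fixed cost, but delivers nothing.

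Klabjan (2008) gives an exact polynomial algorithm for equal capacities and a fully polynomial time approximation scheme (FPTAS) in general. An exact algorithm can be made truthful by Vickrey–Clarke–Groves (VCG) payments, see Nisan (2007). These payments generally fail for approximation algorithms. Our question is whether LSSS with general capacities has a truthful approximation scheme.

The data $d,C,h,p,fp$ are public. Supplier $j$ has a private *type* $\theta_j=(c_{ji},fs_{ji},K_{ji})_{i\in T}$. Its cost in a plan $P$ is

$$\theta_j(P)=\sum_{i\in T}(c_{ji}w_{ji}+fs_{ji}z_{ji}),$$

or $\infty$ if $P$ exceeds one of its capacities. A *mechanism* receives reported types and returns a plan for the reported instance, together with payments of finite expectation. The profit of a supplier is its payment minus its true cost.

A mechanism is *truthful in expectation* if a true report maximizes expected profit, whatever the others report. It is *universally truthful* if a true report maximizes profit for every fixed outcome of the random bits. As is usual in procurement, we require this only for a *dispensable* supplier, meaning that the reported instance is feasible without it. A mechanism has *ratio* $\alpha$ if, under true reports, the expected cost of its plan is at most $\alpha Z^*$. Payments are transfers and are not part of this cost.

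We assume a public number $\kappa\ge1$ such that all true and reported types satisfy

$$fs_{ji}\le\kappa\, fs_{jk}\qquad j\in N,\ i,k\in T. \tag{2}$$

Thus $\kappa=1$ when each supplier has the same fixed cost in all periods. Condition (2) does not compare different suppliers, and it does not restrict unit costs or capacities.

Our main result is a truthful-in-expectation mechanism with ratio $1+\epsilon$ and expected running time polynomial in the input size, $1/\epsilon$ and $\kappa$. All $3t$ parameters of each supplier are private, and the plan is always feasible. With probability at most $\epsilon$ the plan contains empty orders.

We also show that three features of this result are forced unless NP = RP. The running time cannot be polynomial in $\log\kappa$, even for ratio $2^t$. Empty orders are needed, even for $\kappa=1$ and ratio $2^t$. No such scheme is universally truthful, even for $\kappa=1$. Under the randomized exponential time hypothesis, a positive power of $\kappa$ in the running time is necessary. The dependence on $\kappa$ is due to incentives alone, since the FPTAS does not have it.

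Recent work on exact lot-sizing algorithms, such as Mehiri *et al.* (2026), assumes known costs and structured capacities. In mechanism design, Briest *et al.* (2011) obtain truthful FPTASs for agents with a single private value, and Kothari *et al.* (2005) give an approximately truthful scheme for one-period procurement. For selling identical units, Dobzinski and Dughmi (2013) give a truthful-in-expectation FPTAS and separate the two notions of truthfulness on a variant of that problem. Vöcking (2012) gives a universally truthful approximation scheme for selling identical units.

The closest work is Dughmi and Roughgarden (2014). They convert an FPTAS for a packing problem into a truthful-in-expectation one, by perturbing the objective and realizing the perturbation as a lottery over solutions. We use this idea. For covering problems, where demand must be met, their method gives only an additive error. Minooei and Swamy (2012) obtain multiplicative guarantees for two multi-parameter covering problems, including ratio 2 for metric uncapacitated facility location. We know of no earlier efficient truthful mechanism with a bounded ratio for multi-period LSSS with general capacities and multi-parameter suppliers.

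Section 2 contains the hardness results. The mechanism is developed in Section 3.

## 2 Hardness of Truthful Approximation

We first determine what a truthful scheme cannot achieve. The randomized exponential time hypothesis (ETH) is used in the form given by the sparsification lemma of Impagliazzo *et al.* (2001). It states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{ck})$, where $k$ is the number of variables plus clauses.

**Theorem 1.** *Unless NP = RP, none of the following exists, even with three suppliers, no production capacities and $h=p=fp=0$.*

*(a) A truthful-in-expectation mechanism that, given $\kappa$, has ratio $2^t$ and expected running time polynomial in the input size and $\log\kappa$.*

*(b) For $\kappa=1$, a truthful-in-expectation mechanism with ratio $2^t$ and expected polynomial running time that never places an empty order.*

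*(c) For $\kappa=1$, a universally truthful mechanism with ratio $1+1/(4t)$ and expected polynomial running time.*

*Under the randomized ETH there is a $\beta>0$ such that no truthful-in-expectation mechanism with ratio $2^t$ runs in expected time $\kappa^\beta$ times a polynomial in the input size.*

The instance below adapts the reduction of Florian *et al.* (1980). The comparison with a type that makes one solution almost free follows the argument of Dughmi and Roughgarden (2014) against mechanisms that optimize over a fixed set of lotteries. Here we assume nothing about the form of the mechanism.

*Proof.* Consider a subset sum instance with positive integers $a_1,\dots,a_t$ and target $B$. Write $a(S)=\sum_{i\in S}a_i$ and $A=a(T)$, and assume $1\le B\le A$. Let $\alpha=2^t$ and $H=8\alpha A^3$. In case (a), let $\kappa=8\alpha tA^2$. The demands are $d_i=1$ for $i<t$ and $d_t=B+1$. In period $i$,

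- supplier 1 has capacity $a_i$, fixed cost 1 and unit cost $1-1/a_i$, and we call this type $\theta$;
- supplier 2 has capacity 1 and no costs;
- supplier 3 has capacity $D$, fixed cost $H$ and no unit cost.

Every supplier is dispensable. For a plan $P$ let $S(P)=\{i: z_{1i}=1\}$. We run the mechanism and accept if the returned plan satisfies $a(S(P))=B$. A no-instance is never accepted. We show that if $a(S^*)=B$ for some $S^*$, then we accept with probability at least $1/2$.

Every plan satisfies $\theta(P)\le a(S(P))\le A$. Call a plan *good* if $S(P)\subseteq S^*$. A good plan has $\theta(P)\le B$. If $P$ places no order with supplier 3, then $W=\sum_iw_{1i}\ge B$, so $a(S(P))\ge B$ and

$$\theta(P)=W+\sum_{i\in S(P)}\frac{a_i-w_{1i}}{a_i}\ \ge\ W+\frac{a(S(P))-W}{A}\ \ge\ B+\frac{a(S(P))-B}{A}. \tag{3}$$

From now on $P$ is the returned plan. Since $Z^*\le B$, it orders from supplier 3 with probability $q\le\alpha B/H\le 1/(8A^2)$.

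For the analysis we define a second type $\theta'$ of supplier 1, with the same capacities. It satisfies (2) in each case.

| Case | Fixed cost in $S^*$ | Fixed cost outside $S^*$ | Unit cost in $S^*$ | Unit cost outside $S^*$ |
|---|---|---|---|---|
| (a) | $1$ | $\kappa$ | $0$ | $0$ |
| (b) | $0$ | $0$ | $0$ | $1$ |
| (c) | $1$ | $1$ | $0$ | $t+1$ |

Choose a rational $\lambda\in(0,1]$ so small that the type $\lambda\theta'$, with all costs scaled by $\lambda$, has cost at most $1/(8A)$ in every plan. Let $P'$ be the plan returned when supplier 1 reports $\lambda\theta'$. Neither of the types $\theta$ and $\lambda\theta'$ gains by reporting the other. Adding these two inequalities cancels the payments and gives

$$E\,\theta(P)\ \le\ E\,\theta(P')+\lambda E\,\theta'(P)-\lambda E\,\theta'(P')\ \le\ E\,\theta(P')+\frac1{8A}. \tag{4}$$

In case (a), the optimum under $\lambda\theta'$ is at most $\lambda t$, while a plan that is not good costs at least $\lambda\kappa$. Hence $P'$ fails to be good with probability at most $\alpha t/\kappa=1/(8A^2)$. In case (b), the optimum under $\lambda\theta'$ is zero. Almost surely $P'$ buys nothing from supplier 1 outside $S^*$, and since it has no empty orders, it is good.

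In both cases (4) yields $E\,\theta(P)\le B+1/(4A)$. Let $q'$ be the probability that $P$ avoids supplier 3 and we reject. By (3), $E\,\theta(P)\ge B(1-q)+q'/A$. Therefore $q'\le ABq+1/4\le3/8$, and we reject with probability at most $q+q'\le1/2$.

In case (c), consider the cost of a plan under $\lambda\theta'$. If the plan omits an order with supplier 1 in some period of $S^*$, it either uses supplier 3 or buys at least one unit from supplier 1 outside $S^*$. It then costs at least $\lambda(t+1)$. Every other plan costs at least $\lambda|S^*|$, and at least $\lambda(|S^*|+1)$ if it is not good. The optimum is $\lambda|S^*|$, so $P'$ fails to be good with probability at most $|S^*|/(4t)\le1/4$.

By universal truthfulness, (4) holds without expectations when both runs use the same random bits. With probability at least $5/8$, the plan $P'$ is good and $P$ avoids supplier 3. Then $\theta(P)\le B+1/(8A)$, and (3) shows that we accept.

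Stopping the mechanism after four times its expected time bound leaves an acceptance probability of at least $1/4$. Thus each of (a)–(c) puts subset sum in RP.

For the last statement, the standard reduction from 3-SAT produces $t=2k$ numbers smaller than $10^k$, see Cormen *et al.* (2009). Then $\kappa=2^{O(k)}$, and a sufficiently small $\beta$ contradicts the randomized ETH. □

## 3 A Truthful Approximation Scheme

We perturb the objective at random, minimize it exactly, and use weighted VCG payments. Truthfulness permits multiplying the entire cost of a supplier by a weight. Weights alone would give a universally truthful mechanism, so by Theorem 1(c) they are not enough. We also perturb each fixed cost separately, by placing an empty order with a small probability.

Two difficulties arise. First, empty orders do not perturb the unit costs, which may be far larger than the fixed costs. We therefore need an algorithm whose error depends on the fixed costs alone. It is given in Section 3.1.

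Second, empty orders can go only to suppliers that are used anyway, because the others may be arbitrarily expensive. This creates a charge for using a supplier at all, and in general such charges can encode set cover. In Section 3.2 we handle them by making them much smaller than the random variation of the supplier weights.

### 3.1 An Additive Approximation Algorithm

This section does not use (2).

**Theorem 2.** *Let $F$ be the sum of all fixed costs $fp_i$ and $fs_{ji}$ of an LSSS instance, and let $\gamma>0$ be rational. In time polynomial in the input size and $F/\gamma$, we can either detect infeasibility or find a plan of cost at most $Z^*+\gamma$.*

The algorithm measures costs relative to an optimal solution without fixed costs. It then maximizes inventory for a given budget, as in Van Hoesel and Wagelmans (2001) and Klabjan (2008). The relative costs are not monotone, so we must justify keeping only the largest inventory.

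#### 3.1.1 Reduced Costs and Windows

Denote the $\ell=(n+2)t$ variables $w_{ji},x_i,s_i$ generically by $q_a$. Variable $q_a$ has an upper bound $U_a$ and a fixed cost $\phi_a$. For a stock variable, $\phi_a=0$ and $U_a=D$, except that $s_t$ has upper bound 0.

Dropping the fixed costs leaves a minimum cost flow problem, which is feasible exactly when the instance is. Let $q^0=(w^0,x^0,s^0)$ be an optimal flow and $Z^0$ its value. Then $Z^*\le Z^0+F$.

Let $r_a$ be the reduced costs for optimal multipliers of (1). By complementary slackness, $r_a>0$ implies $q_a^0=0$, and $r_a<0$ implies $q^0_a=U_a$. Hence the variable cost of every feasible flow $q$ equals

$$Z^0+\sum_a|r_a|\,|q_a-q^0_a|. \tag{5}$$

Let $\mu=\gamma/\ell$. For an integer $b\ge0$, variable $q_a$ has up to two *windows of price $b$*.

- The *open* window is $\{q_a\in[0,U_a]:\phi_a+|r_a||q_a-q_a^0|\le b\mu\}$. It exists if $\phi_a\le b\mu$, and it is an interval containing $q_a^0$.
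- The *closed* window is $\{0\}$. It exists if $q_a$ is not a stock variable and $|r_a|q^0_a\le b\mu$.

A *selection* chooses a window for every variable, such that all $w_{ji}$ are closed whenever $x_i$ is closed. Its price is the sum of the window prices. It is *feasible* if some solution of (1) with $s_0=0$ lies in the chosen windows.

We mark the left and right ends of the chosen windows by lower and upper bars. Let $M_0=0$ and

$$X_i=\min\Big\{\sum_j\bar w_{ji},\ \bar x_i\Big\},\qquad M_i=\min\{M_{i-1}+X_i-d_i,\ \bar s_i\}.$$

**Lemma 1.** *A selection is feasible if and only if, for every $i\in T$,*

$$\sum_j\bar w_{ji}\ge\underline x_i\qquad\text{and}\qquad M_{i-1}+X_i-d_i\ge\underline s_i. \tag{6}$$

*Proof.* The left end of every window of $q_a$ is at most $q_a^0$. Also, two closed intervals $I,J$ with $\min I\le\max J$ intersect exactly when $\max I\ge\min J$.

Let $I$ be the interval of possible values of $\sum_jw_{ji}$, and let $J$ be the window of $x_i$. If $x_i$ is closed, then $I=J=\{0\}$. Otherwise $\min I\le x_i^0\le\max J$. Thus a lot size is available in period $i$ exactly when the first condition in (6) holds. The available lot sizes then form an interval with right end $X_i$ and left end at most $x^0_i$.

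Suppose inductively that the attainable values of $s_{i-1}$ form an interval with right end $M_{i-1}$ and left end at most $s^0_{i-1}$. The values of $s_{i-1}+x_i-d_i$ then form an interval with right end $M_{i-1}+X_i-d_i$ and left end at most $s_i^0\le\bar s_i$. This interval meets the window of $s_i$ exactly when the second condition in (6) holds. The intersection has right end $M_i$ and left end at most $s_i^0$, which completes the induction. □

#### 3.1.2 The Dynamic Program

*Proof of Theorem 2.* Take an optimal plan without empty orders or idle set-ups. Close its zero order and production variables and open all other variables, each at the least price for which the window contains the planned value. By (5), this feasible selection has price at most $(Z^*-Z^0)/\mu+\ell$, and hence at most $b_{\max}=\lfloor F/\mu\rfloor+\ell$.

Conversely, given a feasible selection of price $b$, set $y$ and $z$ to 1 exactly for the open variables and solve the remaining flow problem. By (5), the resulting plan costs at most $Z^0+b\mu$. A cheapest feasible selection therefore gives cost at most $Z^*+\ell\mu=Z^*+\gamma$.

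We find such a selection by the following recursions for $b=0,\dots,b_{\max}$, starting from $W_{0i}(b)=M_0(b)=0$:

$$\begin{aligned}
W_{ji}(b)&=\max\{W_{j-1,i}(b-b')+\bar w_{ji}\},\\
X_i(b)&=\max\{\min\{W_{ni}(b-b'),\bar x_i\}: W_{ni}(b-b')\ge\underline x_i\},\\
Y_i(b)&=\max_{0\le b'\le b}\{M_{i-1}(b-b')+X_i(b')-d_i\},\\
M_i(b)&=\max\{\min\{Y_i(b-b'),\bar s_i\}: Y_i(b-b')\ge\underline s_i\}.
\end{aligned}$$

The first, second and fourth maxima range over the windows of $w_{ji}$, the open windows of $x_i$, and the windows of $s_i$, respectively, with price $b'\le b$. The value 0 is a further candidate for $X_i(b)$ if $x_i$ and all $w_{ji}$ can be closed within budget $b$. An empty maximum is $-\infty$.

Increasing a partial sum of the $\bar w_{ji}$, or $X_i$, or $M_{i-1}$, preserves all later conditions in (6). It thus suffices to keep the largest value for each budget. By Lemma 1, a feasible selection of price at most $b$ exists exactly when $M_t(b)>-\infty$, and backtracking finds one. The recursions take $O(\ell\, b_{\max}^2)=O(\ell^3(1+F/\gamma)^2)$ operations on numbers of polynomial length. □

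Theorem 2 also yields an FPTAS. Guess the largest fixed cost paid in an optimal plan and remove the orders and set-ups with larger fixed cost. Then $F\le\ell Z^*$, and we take $\gamma=\epsilon F/\ell$, or solve a flow problem if $F=0$.

### 3.2 Exact Solution of a Perturbed Problem

#### 3.2.1 The Perturbation

An *extended plan* $\pi$ is a plan together with binary variables $u_j$ such that $z_{ji}\le u_j$. We write $v_{ji}=u_j-z_{ji}$. The pairs $(j,i)$ with $v_{ji}=1$ are those that may receive an empty order.

An extended plan is *tidy* if it has no empty orders or idle set-ups, and $u_j=1$ only if supplier $j$ receives an order. We call the $m=n+nt+t$ variables $u_j,v_{ji},y_i$ *switches*.

Fix a rational $\epsilon\in(0,1]$. Let $L$ be the power of two with $m\le L<2m$, and let

$$\delta=\frac{\epsilon}{40Lnt\kappa}.$$

For each switch $e$, draw $\xi(e)$ independently and uniformly from $\{0,1/L,\dots,(L-1)/L\}$. Put $\omega_j=1+\epsilon\,\xi(u_j)/2$ and $\rho_{ji}=\delta\,\xi(v_{ji})$. None of these numbers depends on the types. Define

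$$\bar\theta_j(\pi)=\sum_{i\in T}\big(c_{ji}w_{ji}+fs_{ji}z_{ji}+\rho_{ji}fs_{ji}v_{ji}\big),$$

$$\Psi(\pi)=\sum_{i\in T}\big(h_is_i+p_ix_i+(1+\delta\,\xi(y_i))fp_iy_i\big)+\sum_{j\in N}\omega_j\bar\theta_j(\pi).$$

Let $\Psi^*$ be the minimum of $\Psi$ over all extended plans. Removing empty orders and idle set-ups, and then lowering $u_j$ for unused suppliers, does not increase $\Psi$. Any minimizer can therefore be made tidy.

Let $f_j=\min_ifs_{ji}$. The *strengths* of the switches are

$$g(u_j)=\epsilon f_j/2,\qquad g(v_{ji})=\delta fs_{ji},\qquad g(y_i)=\delta fp_i.$$

A switch is *off* if its value is 0. A switch $v_{ji}$ or $y_i$ is *on* if its value is 1. The switch $u_j$ is *on* if $\sum_iz_{ji}\ge1$, which is stronger than $u_j=1$.

**Claim 1.** *Fix $\pi$ and all random numbers except $\xi(e)$. If $e$ is off, then $\Psi(\pi)$ does not depend on $\xi(e)$. If $e$ is on, then $\Psi(\pi)$ is affine in $\xi(e)$ with slope at least $g(e)$.*

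*Proof.* The slopes for $u_j$, $v_{ji}$ and $y_i$ are $\epsilon\bar\theta_j(\pi)/2$, $\omega_j\delta fs_{ji}v_{ji}$ and $\delta fp_iy_i$. If $u_j=0$, then $\bar\theta_j(\pi)=0$. If $u_j$ is on, then $\bar\theta_j(\pi)\ge f_j$. □

#### 3.2.2 The Search Tree

List the switches of positive strength as $e_1,\dots,e_R$, in order of nonincreasing strength and independently of $\xi$. Write $g_k=g(e_k)$ and $\gamma_k=g_k/(5L)$. If $f_j>0$, then $u_j$ precedes every $v_{ji}$, because (2) gives $\delta fs_{ji}\le\delta\kappa f_j<\epsilon f_j/2$. If $f_j=0$, then by (2) no switch of supplier $j$ is listed.

A *node* $\nu$ of depth $k$ assigns binary values to $e_1,\dots,e_k$. For $k\ge1$, let $\mathcal X(\nu)$ be the set of extended plans that agree with $\nu$ and, if $\nu$ assigns 1 to $e_k$, have $e_k$ on. The latter condition applies to $e_k$ only.

**Lemma 2.** *For a node $\nu$ of depth $k\ge1$, in time polynomial in the input size, $1/\epsilon$ and $\kappa$, we can compute a number $V(\nu)$ with*

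$$\min_{\mathcal X(\nu)}\Psi\ \le\ V(\nu)\ \le\ \min_{\mathcal X(\nu)}\Psi+\gamma_k,$$

*where the minimum over the empty set is $\infty$.*

*Proof.* If $u_j$ is unassigned, then so is every $v_{ji}$, and $f_j\le2g_k/\epsilon$. Raising all unassigned $u_j$ to 1, with the underlying plan unchanged, maps $\mathcal X(\nu)$ into itself. It increases $\Psi$ by at most

$$2nt\delta\kappa\cdot\frac{2g_k}{\epsilon}=\frac{\gamma_k}{2}.$$

We therefore fix these $u_j$ to 1. Now $u_j=0$ fixes all $z_{ji}$ to 0, and each assigned $v_{ji}$ fixes $z_{ji}=u_j-v_{ji}$. If this gives the value $-1$, then $\mathcal X(\nu)$ is empty.

With $u$ fixed, $\Psi$ is a constant plus an LSSS objective. Its unit sourcing costs are $\omega_jc_{ji}$, and its fixed costs are $\omega_j(1-\rho_{ji})fs_{ji}$ and $(1+\delta\xi(y_i))fp_i$. To fix an order or set-up to 0, we set its capacity and fixed cost to zero. To fix it to 1, we move its fixed cost into the constant.

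Each remaining fixed cost belongs to an unassigned switch, so it is at most $2g_k/\delta$. We apply Theorem 2 with $\gamma=\gamma_k/2$. Here $F/\gamma\le20mL/\delta$, which is polynomial in $n,t,1/\epsilon$ and $\kappa$.

Finally, if $e_k=u_j$ is required to be on, we take the best of $t$ such computations, the $i$th of which also fixes $z_{ji}=1$. □

The search proceeds as follows.

Step 1) Let $\mathcal N_0$ consist of the empty assignment.

Step 2) For $k=1,\dots,R$, extend every node of $\mathcal N_{k-1}$ by $e_k=0$ and by $e_k=1$, and compute $V$ for these children. Let $V_k$ be the least value found. Let $\mathcal N_k$ consist of the children with $V(\nu)\le V_k+\gamma_k$.

Step 3) For each node of $\mathcal N_R$, minimize $\Psi$ exactly over the extended plans that agree with it. Tidy and return the best one.

In Step 3 the unassigned switches carry no cost, so each minimization is a minimum cost flow problem.

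**Claim 2.** *On a feasible instance the search returns a minimizer of $\Psi$. For $k\ge1$, every $\nu\in\mathcal N_k$ satisfies $V(\nu)\le\Psi^*+2\gamma_k$.*

*Proof.* Let $\pi^*$ be a tidy minimizer, and let $\nu_k$ be the node of depth $k$ that agrees with it. Tidiness gives $\pi^*\in\mathcal X(\nu_k)$. If $\nu_{k-1}\in\mathcal N_{k-1}$, then Lemma 2 gives

$$\Psi^*\le V_k\le V(\nu_k)\le\Psi^*+\gamma_k,$$

so $\nu_k\in\mathcal N_k$. Both statements follow by induction. □

It remains to count the nodes. The principle that random costs isolate an optimum goes back to Mulmuley *et al.* (1987). Beier and Vöcking (2006) and Röglin and Teng (2009) use it to solve perturbed problems exactly. We give a direct count, because our perturbations have widely different sizes and the condition that $u_j$ is on is not passed to the descendants of a node.

**Claim 3.** *On a feasible instance, $E|\mathcal N_r|<3$ for every $r\le R$.*

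*Proof.* For $\nu\in\mathcal N_r$, let $S(\nu)$ be the set of $k\le r$ such that $\nu$ assigns 0 to $e_k$ and both children of its ancestor at depth $k-1$ belong to $\mathcal N_k$. If two nodes of $\mathcal N_r$ first differ at $e_k$, then $k$ lies in exactly one of their sets. Hence $\nu\mapsto S(\nu)$ is injective.

Fix $S\subseteq\{1,\dots,r\}$ and $k\in S$. Consider the extended plans in which $e_l$ is off for every $l\in S$ with $l<k$. Among these, let $\psi_k^0$ be the minimum of $\Psi$ with $e_k$ off, and let $\psi_k^1$ be the minimum with $e_k$ on. Let $\mathcal E_k$ be the event that both minima are finite and

$$|\psi^1_k-\psi^0_k|\le2\gamma_k.$$

Suppose that $S=S(\nu)$ for some $\nu\in\mathcal N_r$. For $k\in S$, the sets $\mathcal X$ of the two children at depth $k$ are contained in the sets defining $\psi_k^0$ and $\psi_k^1$. By Claim 2 both minima lie in $[\Psi^*,\Psi^*+2\gamma_k]$. Thus $\mathcal E_k$ occurs for every $k\in S$.

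The sets defining these minima do not depend on $\xi$. Fix all random numbers except $\xi(e_k)$. By Claim 1, $\psi^0_k$ is constant, while a finite $\psi^1_k$ grows by at least $g_k/L=5\gamma_k$ whenever $\xi(e_k)$ grows by $1/L$. So $\mathcal E_k$ occurs for at most one value of $\xi(e_k)$, and its conditional probability is at most $1/L$.

Claim 1 also shows that $\mathcal E_k$ does not depend on $\xi(e_l)$ for $l\in S$ with $l<k$. For the smallest $l\in S$, therefore, only $\mathcal E_l$ depends on $\xi(e_l)$. Averaging over $\xi(e_l)$ first gives

$$\Pr\Big[\bigcap_{k\in S}\mathcal E_k\Big]\le\frac1L\Pr\Big[\bigcap_{k\in S\setminus\{l\}}\mathcal E_k\Big].$$

Repeating this with the remaining events, in increasing order, bounds the probability by $L^{-|S|}$. Summing over $S$ gives $E|\mathcal N_r|\le(1+1/L)^r<3$, since $r\le m\le L$. □

Lemma 2 and Claims 2 and 3 together prove the following.

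**Proposition 1.** *For every feasible instance satisfying (2) and every $\xi$, the search returns a tidy minimizer of $\Psi$. Its expected running time over $\xi$ is polynomial in the input size, $1/\epsilon$ and $\kappa$.*

### 3.3 The Mechanism

All computations below use the reported types.

Step 1) Draw $\xi$ as in Section 3.2.1.

Step 2) Compute a tidy minimizer $\pi$ of $\Psi$.

Step 3) For each pair with $v_{ji}=1$, independently with probability $\rho_{ji}$, change $z_{ji}$ to 1. Output the resulting plan $P$.

Step 4) For each dispensable supplier $j$, compute the minimum $\Psi^*_{-j}$ of $\Psi$ subject to $u_j=0$. Pay this supplier its reported cost of $P$ plus $(\Psi^*_{-j}-\Psi^*)/\omega_j$. Pay any other supplier its reported cost of $P$.

**Theorem 3.** *Let $\epsilon\in(0,1]$ and $\kappa\ge1$ be public rationals, and let all types satisfy (2). The mechanism is truthful in expectation for every dispensable supplier. On every feasible reported instance it has the following properties.*

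*(i) It returns a feasible plan, and a truthful supplier never makes a loss.*

*(ii) The expected cost of the plan is at most $(1+\epsilon)Z^*$.*

*(iii) The plan contains an empty order with probability at most $\epsilon$.*

*(iv) The expected running time, including payments, is polynomial in the input size, $1/\epsilon$ and $\kappa$.*

*Proof.* Fix $\xi$, a dispensable supplier $j$, and the reports of the others. The value $\Psi^*_{-j}$ is finite and does not depend on the report of $j$. Let $\Psi^{\rm true}$ be the function $\Psi$ formed with the true type of $j$ and the reports of the others.

Suppose that some report of $j$ leads to $\pi$ in Step 2. If $\pi$ exceeds a true capacity of $j$, the profit is $-\infty$. Otherwise the expected cost of $j$ over Step 3 is exactly $\bar\theta_j(\pi)$. The same identity holds for the reported type, so the reported costs cancel from the expected payment. The expected profit is

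$$\frac{\Psi^*_{-j}-\Psi^{\rm true}(\pi)}{\omega_j}.$$

Under a true report, Step 2 minimizes $\Psi^{\rm true}$ over all extended plans that respect the true capacities of $j$. A true report therefore maximizes expected profit for every $\xi$, and hence also on average over $\xi$.

Step 3 only raises variables $z_{ji}$, which preserves feasibility. The realized profit of a truthful supplier is either $(\Psi^*_{-j}-\Psi^*)/\omega_j\ge0$ or zero. This proves (i).

Given $\xi$, the expected cost of $P$ is at most $\Psi^*$, because all weights in $\Psi$ are at least 1. Now take a tidy extended plan whose underlying plan is optimal for LSSS. A supplier with $u_j=1$ has cost at least $f_j$ in this plan, and the terms $\rho_{ji}fs_{ji}v_{ji}$ add at most $t\delta\kappa f_j$. Hence

$$\Psi^*\le(1+\epsilon/2)(1+t\delta\kappa)Z^*\le(1+\epsilon/2)(1+\epsilon/40)Z^*\le(1+\epsilon)Z^*,$$

which proves (ii).

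Since $\pi$ is tidy, empty orders arise only in Step 3, with total probability at most $nt\delta\le\epsilon$. This proves (iii).

Each $\Psi^*_{-j}$ is found by running the search with all costs and capacities of $j$ set to zero. There are at most $n+1$ searches, so (iv) follows from Proposition 1 and linearity of expectation. □

The proof shows that $\xi$ may be announced before the suppliers report without affecting truthfulness. Risk neutrality is needed only for the rare empty orders of Step 3. We have not tried to reduce the degree of the polynomial in (iv), which is high, and we do not know whether expected time can be replaced by worst-case time.

## References

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, **35**, 855–881.

Briest, P., Krysta, P., and Vöcking, B. (2011). Approximation techniques for utilitarian mechanism design. *SIAM Journal on Computing*, **40**, 1587–1622.

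Cormen, T., Leiserson, C., Rivest, R., and Stein, C. (2009). *Introduction to Algorithms*, third edition, Section 34.5.5. MIT Press.

Dobzinski, S. and Dughmi, S. (2013). On the power of randomization in algorithmic mechanism design. *SIAM Journal on Computing*, **42**, 2287–2304.

Dughmi, S. and Roughgarden, T. (2014). Black-box randomized reductions in algorithmic mechanism design. *SIAM Journal on Computing*, **43**, 312–336.

Florian, M., Lenstra, J., and Rinnooy Kan, A. (1980). Deterministic production planning: algorithms and complexity. *Management Science*, **26**, 669–679.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, **63**, 512–530.

Klabjan, D. (2008). Algorithms for lot-sizing with supplier selection. Manuscript, Northwestern University.

Kothari, A., Parkes, D., and Suri, S. (2005). Approximately-strategyproof and tractable multiunit auctions. *Decision Support Systems*, **39**, 105–121.

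Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Minooei, H. and Swamy, C. (2012). Truthful mechanism design for multidimensional covering problems. arXiv:1211.3201.

Mulmuley, K., Vazirani, U., and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, **7**, 105–113.

Nisan, N. (2007). Introduction to mechanism design (for computer scientists). In *Algorithmic Game Theory*, Chapter 9. Cambridge University Press.

Röglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, pages 681–690.

Van Hoesel, C. and Wagelmans, A. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, **26**, 339–357.

Vöcking, B. (2012). A universally-truthful approximation scheme for multi-unit auctions. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, pages 846–855.

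Wagner, H. and Whitin, T. (1958). Dynamic version of the economic lot size model. *Management Science*, **5**, 89–96.
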